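# Graph Regularization Turns Sigma-Pi-Sigma Networks Into Polynomial Classifiers: Threshold Degree and Exact Convergence Rates With Entropy Error Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Laplacian penalty of Fan et al. acts on the hidden weights of a Sigma-Pi-Sigma network and leaves the output weights free. This paper asks which classifier their online gradient method finally produces, and how fast. We prove that once the error is small, the hidden weights vanish, the output weights diverge, and the network becomes a polynomial classifier. The regularized error obeys an exact law $E\sim C(\ln^2t/t)^{1/(D+1)}$, where $t$ is the accumulated learning rate and $(D,C)$ belongs to a finite set. The exponent $D$ is rational and is at least the threshold degree $d$ of the data. Under an explicit width condition, $D=d$ on an open set of initial weights. With one input, $D=d$ on every low-error run. With two inputs, different exponents can each attract an open set. When $D=1$, the limit is the maximum-margin hyperplane in the metric of the graph.

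## I. Introduction

A Sigma-Pi-Sigma neural network (SPSNN) forms products of sigmoid nodes and passes a linear combination of them to an output node [2]. Fan, Huang, Zurada, Peng and Li [1] train it by an online gradient method, EEOGR, whose objective is the entropy error plus a graph Laplacian penalty. The penalty follows [3] and is meant to draw the hidden features of each class together.

Only the hidden weights are penalized. The network can therefore reduce the penalty by shrinking them and enlarging the output weights. Nearly flat sigmoids still generate polynomials, but a term of degree $n$ is damped by the $n$th power of the hidden weights. This suggests a question that seems not to have been asked.

*Is the speed of graph-regularized training governed by the least degree of a polynomial that separates the classes?*

That number is the threshold degree $d$. For Boolean data it is the order of Minsky and Papert [4]. We answer the question for the online iteration itself, with both layers trained.

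(1) Every low-error run obeys an exact power law, up to a factor $1+o(1)$, and only finitely many laws occur. No run is faster in order than $(\ln^2t/t)^{1/(d+1)}$.

(2) This rate is attained on an open set of initial weights, at a width logarithmic in $d$. With one input, it is attained by every low-error run.

(3) The limit classifier is identified for one input and for exponent one.

(4) An example shows that "$D=d$ for almost every low-error run" is false in general.

Section II reviews earlier work and Section III specifies the algorithm. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Graph Laplacian Matrix

Let $X=(X^1,\dots,X^J)\in\mathbb R^{P\times J}$ hold the inputs. As in [1], put $K_{ij}=e^{-|X^i-X^j|^2/\sigma^2}$ for distinct samples of the same class, and $K_{ij}=0$ otherwise. With $s_i=\sum_jK_{ij}$, the normalized Laplacian is $L=I-(K_{ij}/\sqrt{s_is_j})$. The matrix $A=XLX^T$ satisfies

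$$v^TAv=\frac12\sum_{i,j}K_{ij}\Big(\frac{v\cdot X^i}{\sqrt{s_i}}-\frac{v\cdot X^j}{\sqrt{s_j}}\Big)^2 .$$

If this vanishes, $v\cdot X^j$ has constant sign on each class. Thus $A$ is positive definite whenever, for instance, the origin is interior to the convex hull of one class. We write $|v|_A^2=v^TAv$ and $|V|_A^2=\operatorname{tr}(VAV^T)$.

### B. Gradient Methods With Divergent Weights

Without a penalty, the loss on separable data decays like $1/t$ up to logarithms. This is known for linear models [5] and, once the loss is small, for homogeneous [6] and nearly homogeneous networks [7]. The power of $t$ does not depend on the data.

For general definable objectives, Kranz et al. [8] study divergence of gradient flows. Do, Jentzen and Kuckuck [9] prove directional convergence and non-oscillation. These theorems do not give the decay rate. Martinelli et al. [10] describe channels in which output weights diverge and neurons merge into derivatives of the activation, using experiments and local expansions. The passage from flat exponentials or sigmoids to polynomials is classical [11], and we use it to construct initial weights.

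The closest work in method is that of Kurdyka, Mostowski and Parusiński [12]. They attach finitely many rational exponents and asymptotic critical values to an analytic gradient flow near a critical point. Grandjean [13] treats semialgebraic flows at infinity. Lemma A.1 and our control functions adapt the ideas of [12]. Those results do not apply directly, since the entropy error is not subanalytic at infinity and the iteration is incremental. We recover a subanalytic problem by treating the normalized loss derivatives, which serve as multipliers in [6], as free variables.

## III. Algorithm Description

### A. SPSNN Model With Entropy Error

Let $g(z)=1/(1+e^{-z})$. The weights are $W=(w,V)$, where $V\in\mathbb R^{N\times P}$ has rows $v_i$, and $w\in\mathbb R^{2^N}$ is indexed by the subsets $S\subseteq\{1,\dots,N\}$. The experiments of [1] use $N=4$. The output is $g(f(x))$, where

$$f(x)=w\cdot\zeta(V,x),\qquad \zeta_S(V,x)=\prod_{i\in S}g(v_i\cdot x).$$

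Clearing denominators, with $v_S=\sum_{i\in S}v_i$, gives

$$f=\frac FZ,\qquad F(x)=\sum_Sc_Se^{v_S\cdot x},\qquad Z(x)=\prod_i(1+e^{v_i\cdot x}).\tag{III.1}$$

Here $c_S=\sum_{T\subseteq S}w_T$, so $w\mapsto(c_S)$ is a fixed linear isomorphism.

For targets $O^j\in\{0,1\}$, put $y_j=2O^j-1$ and $m_j=y_jf(X^j)$. The entropy error is $\widetilde E=\sum_j\ell(m_j)$, where $\ell(m)=\ln(1+e^{-m})$. A function $p$ *separates* the data if $y_jp(X^j)>0$ for all $j$. The least degree of a separating polynomial is $d$.

### B. Online Gradient Algorithm With Graph Regularization

For $\lambda>0$, the objective (III.8) of [1] is

$$E=\widetilde E+\frac\lambda2|V|_A^2=\sum_{j=1}^JE^j,\qquad E^j=\ell(m_j)+\frac{\lambda}{2J}|V|_A^2 .$$

Epoch $k$ takes $W_k$ to $W_{k+1}$ by the updates

$$W\leftarrow W-\eta_k\nabla E^j(W),\qquad j=1,\dots,J .$$

The order of the samples may change between epochs. The printed formula (III.13) of [1] places the penalty term outside the gradient step and sums it over the nodes. We use the gradient of the stated objective.

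We call $(W_k)$ a *run*. We write $E_k$ and $f_k$ for $E$ and $f$ at $W_k$, and put $t_k=1+\sum_{i<k}\eta_i$.

## IV. Main Results

The following assumptions hold throughout.

(H1) The inputs are distinct, and each of the two classes has at least two samples.

(H2) $A$ is positive definite.

(H3) $0<\eta_k<1$, $t_k\to\infty$ and $\eta_kt_k^2\to0$.

Assumption (H3) covers $\eta_k=\eta_0(k+1)^{-a}$ for $2/3<a\le1$. It implies $\sum\eta_k^2\le C\sum\eta_k/t_k^2<\infty$, so the learning-rate conditions of [1] hold.

**Theorem IV.1.** *There are $E_*\in(0,\ln2)$ and finite sets $\mathcal D\subset\mathbb Q$ and $\Gamma\subset(0,\infty)$, independent of the learning rates, with the following property. For every run with $\liminf E_k<E_*$, there are $D\in\mathcal D$ and $\gamma\in\Gamma$ such that $D\ge d$ and*

$$E_k\sim\frac\lambda2\left(\frac{D^2}{2\lambda\gamma^2(D+1)^3}\,\frac{\ln^2t_k}{t_k}\right)^{1/(D+1)},\tag{IV.1}$$

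$$|w_k|\sim\frac1\gamma\Big(\frac{\lambda}{2E_k}\Big)^{D/2}\ln\frac1{E_k}.\tag{IV.2}$$

*Moreover, $V_k\to0$, and the difference between $f_k$ and its Taylor polynomial of degree $\lfloor D\rfloor$ at the origin tends to zero locally uniformly. The set $\mathcal D$ depends on neither $\lambda$ nor the graph.*

We call such a run *low-error*, and call $D$ its *exponent*. A property *holds on an open set* if there are a nonempty open set $\Omega$ and $c>0$ such that every run with $W_0\in\Omega$ and $\sup_k\eta_kt_k^2\le c$ is low-error and has the property.

**Theorem IV.2.** *Suppose that some separating polynomial of degree $d$ depends on only $r$ linear forms, and that $N\ge r\lceil\log_2(d+1)\rceil$. Then $D=d$ holds on an open set. One may always take $r=P$.*

**Theorem IV.3.** *Let $P=1$, so that $d$ is the number of label changes along the line. Then Theorem IV.1 holds for every $E_*<\ln2$, and every low-error run has $D=d$.*

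*Let $\mathcal P$ consist of the polynomials of degree $d$ with least absolute leading coefficient subject to $y_jp(X^j)\ge1$ for all $j$. Fix $\varepsilon_0>0$. On a low-error run, the epochs $k<n$ at which $f_k/\ln(1/E_k)$ is farther than $\varepsilon_0$ from $\mathcal P$, in the uniform norm on the convex hull of the inputs, have total learning rate $o(t_n)$.*

**Theorem IV.4.** *If a low-error run has $D=1$, then $f_k/\ln(1/E_k)\to a^*\cdot x+b^*$ locally uniformly, where $(a^*,b^*)$ is the unique solution of*

$$\min\ a^TXLX^Ta\quad\text{subject to}\quad y_j(a\cdot X^j+b)\ge1\ \text{ for all }j.\tag{IV.3}$$

*In this case $\gamma=(5/4)^{N/2}/(5|a^*|_A)$.*

**Remark.** Problem (IV.3) is a hard-margin, normalized-Laplacian version of the locality preserving support vector machine [14]. Thus the graph determines the limit in Theorem IV.4, whereas it has no influence on $\mathcal P$.

If $2^N\ge J$, low-error runs exist for every labeling, by Lemmas A.3 and A.5. They are unbounded, so Theorem IV.1 of [1] cannot hold as stated. Its proof treats $\sum\eta_k$ as convergent at (A.4) of that paper.

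The proof of our Theorem IV.1 works unchanged for any subfamily of the product nodes, including an ordinary sigmoid hidden layer.

## V. Examples

### A. Parity Problem

Take all inputs in $\{-1,1\}^n$, $n\ge3$, with label $x_1\cdots x_n$. The criterion of Section II-A gives (H2). The threshold degree is $n$ [4], and a polynomial of degree $n$ in $x_1+\dots+x_n$ separates the data. Hence, for the $n$–4–16–1 network of [1] and $3\le n\le15$,

$$E_k\asymp(\ln^2t_k/t_k)^{1/(n+1)}$$

holds on an open set. No width, initialization or penalty coefficient gives a faster order of decay.

### B. Two Exponents on One Data Set

Let $P=N=2$, $q_2=x_2^2-1$ and $q_3=x_1^3-x_1$. For each $z$ in the grid $\{-1,0,1\}\times\{-1,1\}$, take the two inputs

$$z\pm h\big(\nabla q_2(z)+\nabla q_3(z)\big)$$

with labels $\pm1$.

**Proposition V.1.** *For all small $h>0$, these twelve samples satisfy (H1), (H2) and $d=2$. Each of the properties $D=2$ and $D\ge3$ holds on an open set.*

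## VI. Conclusion

Low-error EEOGR runs approach polynomial classifiers, and the threshold degree gives the best possible rate. We do not prove that a given random initialization reaches low error. For $P>1$, the threshold $E_*$ is not explicit. It remains open whether $D$ is always an integer, whether $D=d$ for almost every low-error run of a sufficiently wide network, and whether (IV.1) persists for $1/2<a\le2/3$.

## Appendix

The letters $c,C$ denote positive constants, and $\Delta$ denotes the increment over one epoch. Indices of sequences are usually omitted.

Fix $E_1<\ln2$. For $E(W)\le E_1$, put

$$\rho=|w|,\quad \epsilon=|V|_A,\quad M=\min_jm_j,\quad u=\ln(1/E),\quad r_j=-\ell'(m_j),\quad R=\sum_jr_j,$$

$$G=\frac{\rho|\nabla E|}E,\qquad \nu=-\frac{w\cdot\nabla_wE}{E},\qquad \Psi_s=\ln\rho-\frac s2u-\ln u .$$

Then $M\ge c$, $0<\nu\le G$, and $\frac12e^{-m_j}\le r_j\le\ell(m_j)\le e^{-m_j}$. Two samples with opposite labels give $2M\le|f(X^i)-f(X^j)|\le C\rho\epsilon$. Since $\lambda\epsilon^2\le2E$, we obtain

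$$M\ge u-\ln2,\qquad \rho\epsilon\ge c,\qquad E\rho^2\ge c,\qquad\rho\ge c.\tag{A.1}$$

Next consider any tuple $(\epsilon,\omega,U,\pi)$ in which $\epsilon>0$, $|\omega|=|U|_A=1$, $\pi$ is a probability vector, and the numbers $\mu_j=y_j\,\omega\cdot\zeta(V,X^j)$ are positive at $V=\epsilon U$. Put $\Lambda(\varphi)=\sum_j\pi_jy_j\varphi(X^j)$, $\mu=\min_j\mu_j$, and

$$\delta=\frac{\sum_j\pi_j\mu_j}\mu-1,\qquad\alpha=\frac{\Lambda(\zeta)}\mu,\qquad B=\frac\epsilon\mu\sum_j\pi_j\nabla_V\mu_j,\qquad\beta=\langle B,U\rangle .$$

Note that $\alpha\cdot\omega=1+\delta\ge1$. The chain rule gives

$$\sum_j\frac{\pi_j\mu_j}{\mu}\,\mathrm d\ln\mu_j=\alpha\cdot\mathrm d\omega+\langle B,\mathrm dU\rangle+\beta\,\mathrm d\ln\epsilon.\tag{A.2}$$

A sequence of tuples is *admissible* if $\epsilon\to0$, $\delta\to0$, and $|\alpha|+|B|\le C\beta$ for some $C$. It is *critical* if, in addition, $\alpha-\omega\to0$ and $B-\beta UA\to0$. Since $\pi_j(\mu_j/\mu-1)\le\delta$,

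$$\delta\to0\ \text{ and }\ \liminf\mu_j/\mu>1\quad\Longrightarrow\quad\pi_j\mu_j/\mu\to0.\tag{A.3}$$

On $\epsilon\le1$, these functions of the tuple are globally subanalytic. We use two published facts about that class.

- It is closed under first-order definitions and admits curve selection and definable choice. Its subsets of $\mathbb R$ are finite unions of points and intervals, and its functions of one variable have convergent Puiseux expansions [15].
- If $\varphi$ is bounded and globally subanalytic on $I\times(0,\epsilon_0)$, where $I$ is an open interval, then for some open subinterval $I'$ and integer $q\ge1$, the function $\varphi(\gamma,t^q)$ extends analytically to a neighborhood of $I'\times\{0\}$ [16].

**Lemma A.1.** *There are finite sets $\mathcal D\subset\mathbb Q_{>0}$ and $\Gamma\subset(0,\infty)$ such that every admissible sequence has a subsequence on which $\beta\to D\in\mathcal D$ and $\mu/\epsilon^D\to\gamma\in(0,\infty)$. If this subsequence is critical, then $\gamma\in\Gamma$.*

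*Proof.* Pass to a subsequence on which $\beta$ has a limit in $(0,\infty]$. Curve selection gives a subanalytic curve, parametrized by $\epsilon$, with the same limits of $\delta,\beta$ and the same bound $|\alpha|+|B|\le C\beta$. On it,

$$\mu_j\sim c_j\epsilon^{D_j},\qquad\epsilon(\ln\mu_j)'\to D_j\in\mathbb Q,\qquad\epsilon\omega'\to0,\qquad\epsilon U'\to0 .$$

Let $D=\max_jD_j$, and evaluate (A.2) on $\epsilon\,\mathrm d/\mathrm d\epsilon$. By (A.3), the left side tends to $D$. The right side is $\beta(1+o(1))$. Thus the limit of $\beta$ is the positive rational $D$.

The set $\mathcal D$ of all such limits is first-order definable and lies in $\mathbb Q$, so it is finite. For fixed $D\in\mathcal D$, the function $\mu/\epsilon^D$ is subanalytic. Repeat the selection, also preserving a subsequential limit $\gamma\in[0,\infty]$ of this function. Then $\gamma=\min\{c_j:D_j=D\}\in(0,\infty)$.

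For fixed $D$, the values $\gamma$ arising from critical sequences form a subanalytic set. Suppose it contains an interval. By curve selection and definable choice, there is a subanalytic family of tuples, indexed by $(\gamma,\epsilon)$, such that for every $\gamma$ in the interval,

$$\delta+|\alpha-\omega|+|B-DUA|+|\mu/\epsilon^D-\gamma|\to0\qquad(\epsilon\to0).$$

Shrink the interval and apply [16]. We may assume that $\omega$ and $U$ are analytic in $(\gamma,\epsilon^{1/q})$, and that $\mu_j=\epsilon^{D_j}c_j(\gamma,\epsilon^{1/q})$ with $c_j$ analytic and positive. After shrinking again, each $j$ is of one of two kinds. Either $D_j=D$ and $c_j(\gamma,0)\equiv\gamma$, or $\lim\mu_j/\mu>1$ for every $\gamma$.

Evaluate (A.2) on $\partial_\gamma$ and let $\epsilon\to0$. By (A.3), the left side tends to $1/\gamma$. The right side tends to zero, because $\partial_\gamma\omega$ and $\partial_\gamma U$ are bounded and orthogonal to $\omega$ and $UA$, respectively. This contradiction shows that the set is finite. Let $\Gamma$ be the union of these sets over $D\in\mathcal D$. □

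The quantity $\beta$ does not depend on the norm used for $V$, and neither does admissibility. Hence $\mathcal D$ is independent of $A$ and $\lambda$.

To a weight $W$ we attach the tuple $(\epsilon,w/\rho,V/\epsilon,(r_j/R)_j)$. Then $M=\rho\mu$ and

$$-\rho\nabla_wE=RM\alpha,\qquad\epsilon\nabla_VE=\lambda\epsilon^2UA-RMB,\qquad\nu E=RM(1+\delta).\tag{A.4}$$

**Lemma A.2.** *Every sequence of weights with $E\to0$ and $G$ bounded is admissible. Along a subsequence given by Lemma A.1,*

$$\nu\to2/D,\qquad M\sim u,\qquad\Psi_D\to\ln\big((\lambda/2)^{D/2}/\gamma\big).$$

*If also $G\to2/D$, this subsequence is critical. Moreover, there is $E_*\in(0,\ln2)$ such that*

$$G\ge c\quad\text{on }\{E\le E_*\}.\tag{A.5}$$

*Proof.* We have $M\to\infty$ and $\pi_j\le2e^{M-m_j}$. Hence $M\delta=\sum_j\pi_j(m_j-M)\le J$, and $\delta\to0$. Also $\widetilde E\le2R\le2GE/M=o(E)$, so $E\sim\lambda\epsilon^2/2$.

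Since $\epsilon|\nabla_VE|\le\epsilon GE/\rho=o(E)$, (A.4) gives $RMB=2E(UA+o(1))$. Therefore

$$RM\beta\sim2E,\qquad B/\beta-UA\to0,\qquad|\alpha|\le\frac{GE}{RM}=(1+o(1))\frac{G\beta}2 .$$

The sequence is admissible, and $\nu\sim2/\beta$. On the subsequence, $Me^{-M}\asymp RM\asymp E$, so $M\sim u$. Consequently $e^{\Psi_D}=\rho E^{D/2}/u\sim(\lambda/2)^{D/2}\epsilon^D/\mu$.

If $G\to2/D$, then $|\alpha|\le1+o(1)$. Together with $\alpha\cdot\omega\ge1$, this gives $\alpha-\omega\to0$, so the subsequence is critical.

Finally, a sequence with $E\to0$ and $G\to0$ would contradict $G\ge\nu\to2/D$. This proves (A.5). □

From now on, $E_*$ is any number in $(0,\ln2)$ for which (A.5) holds.

**Lemma A.3.** *Every run satisfies $|w_k|^2\le|w_0|^2+Ct_k$. For an epoch with learning rate $\eta$ that starts in $\{E\le E_*\}$, put $\theta=\eta E\rho^4$ and $\tau=\eta E/\rho^2$. If $\theta$ is below a fixed constant, then $|\Delta W|=O(\theta/\rho)$, $\tau G^2=O(\theta)$, and*

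$$\Delta u=(1+O(\theta))\,\tau G^2>0,\qquad\Delta\ln\rho=\tau\nu+O(\theta)\,\tau G^2.\tag{A.6}$$

*Proof.* One update increases $|w|^2$ by $2\eta\,m_jg(-m_j)+O(\eta^2)$. Since $mg(-m)\le1/e$ for all real $m$, the first claim follows.

Consider the ball of radius $1/\rho$ about the starting point. There the first two derivatives of $m_j$ are $O(\rho)$, so $m_j$ changes by $O(1)$. Using $|\ell'|,\ell''\le\ell$ and (A.1), we get on this ball

$$|\nabla E^j|\le CE\rho,\qquad\|\nabla^2E^j\|\le CE\rho^2,$$

where $E$ and $\rho$ are taken at the center. For small $\theta$, all iterates of the epoch stay within $C\eta E\rho=O(\theta/\rho)$ of the center. Thus $\Delta W=-\eta(\nabla E+e)$, where by (A.5)

$$|e|\le C\eta E^2\rho^3=C\theta E/\rho\le C\theta|\nabla E| .$$

Taylor's formula gives $\Delta E=-(1+O(\theta))\eta|\nabla E|^2$. Also $\eta|\nabla E|^2/E=\tau G^2\le C\eta E\rho^2\le C\theta$. This proves the formula for $\Delta u$. Finally,

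$$\Delta\ln\rho=\frac{w\cdot\Delta w}{\rho^2}+O\Big(\frac{|\Delta w|^2}{\rho^2}\Big)=\tau\nu+O(\theta\tau G+\tau^2G^2).$$

Since $G\ge c$ and $\tau\le C\theta$, (A.6) follows. □

**Lemma A.4.** *Take a sequence of epochs, possibly from different runs, with $E\to0$, $\theta\to0$ and $\Delta\Psi_{s_n}\ge0$, where $s_n\to s>0$. Then the conclusions of Lemma A.2 hold along a subsequence, with $D\ge s$. If $D>s$, then $\Psi_s\to+\infty$ along it. If $D=s$, it is critical.*

*Proof.* By (A.6), $0\le\Delta\Psi_{s_n}/\tau=\nu-(s/2+o(1))G^2$. Since $\nu\le G$, we have $\limsup G\le2/s$. Lemma A.2 applies, and $2/D=\lim\nu\le2/s$. If $D=s$, then $G\to2/D$. Otherwise use $\Psi_s=\Psi_D+(D-s)u/2$. □

**Lemma A.5.** *Suppose a separating polynomial of degree $n$ depends on $r$ linear forms, and $N\ge r\lceil\log_2(n+1)\rceil$. For small $h>0$, there are weights with $E\asymp h^2$ and $\rho=O(h^{-n}\ln(1/h))$ whose hidden rows are multiples of these forms.*

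*Proof.* Write the polynomial as $q(a_1\cdot x,\dots,a_r\cdot x)$ with $\deg q=n$. Take the rows $2^lha_i$ for $0\le l<\lceil\log_2(n+1)\rceil$, and set the remaining rows to zero. The subset sums include every $h\sum_ik_ia_i$ with integers $0\le k_i\le n$. Hence

$$F(x)=q\Big(\frac{e^{ha_1\cdot x}-1}h,\dots,\frac{e^{ha_r\cdot x}-1}h\Big)$$

has the form (III.1), with coefficients $O(h^{-n})$. It tends to the given polynomial as $h\to0$. Multiplying it by $C\ln(1/h)$, with $C$ large, makes $\widetilde E\le h^2$. □

Projection onto a generic line, followed by interpolation, shows that one may always take $r=1$ and $n\le J-1$.

**Proof of Theorem IV.1.**

*Step 1: the error tends to zero.* By Lemma A.3, $\theta_k\le C\eta_kt_k^2$ whenever $E_k\le E_*$. This bound tends to zero. So from some epoch on, $E_k$ stays below $E_*$ and decreases, and $\Delta u_k\ge cE_k\eta_k/t_k$. Since $\sum\eta_k/t_k=\infty$, it follows that $E_k\to0$. In particular, $V_k\to0$.

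*Step 2: every $\Psi_s$, $s>0$, has a limit in $[-\infty,\infty]$.* Otherwise choose a level $b$ strictly between its lower and upper limits, outside the finite set $\{\ln((\lambda/2)^{s/2}/\gamma):\gamma\in\Gamma\}$. Infinitely many epochs satisfy $\Psi_s(W_k)\le b<\Psi_s(W_{k+1})$. Lemma A.3 gives $\Delta\Psi_s\to0$, so $\Psi_s\to b$ along these epochs. Both alternatives of Lemma A.4 exclude this.

*Step 3: the exponent.* For $s<1$, (A.1) gives $\Psi_s\to+\infty$. For $s>\max\mathcal D$, Lemma A.4 shows that $\Psi_s$ eventually decreases, so $\Psi_{s+1}\to-\infty$. Let

$$D=\inf\{s>0:\Psi_s\to-\infty\}\in[1,\infty).$$

By Step 2 and the identity $\Psi_s-\Psi_{s'}=(s'-s)u/2$, the limit of $\Psi_s$ is $-\infty$ for $s>D$ and $+\infty$ for $s<D$.

We can therefore choose $s_n\uparrow D$ and epochs $k_n\to\infty$ with $\Delta\Psi_{s_n}\ge0$. Lemma A.4 supplies $D'\ge D$ such that $\Psi_{D'}$ has a finite subsequential limit. This forces $D'=D$. Hence $D\in\mathcal D$, and the subsequence is critical, with $\gamma\in\Gamma$. By Step 2, the whole sequence $\Psi_D$ tends to $\ln((\lambda/2)^{D/2}/\gamma)$. This is (IV.2).

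*Step 4: the time scale.* By Lemma A.2 and Step 3, $\nu\to2/D$ along every subsequence with bounded $G$. Since $0<\nu\le G$ and $G\ge c$, it follows that $(\nu-2/D)/G^2\to0$ along the whole run. Thus (A.6) gives $\Delta\ln\rho=2\tau/D+o(\Delta u)$. With $\psi=\Psi_D-\lim\Psi_D$, this becomes

$$\tau=\big(D^2/4+o(1)\big)\Delta u+(D/2)\Delta\psi .$$

Put $Y=(\lambda/2)^D\gamma^{-2}u^2e^{(D+1)u}$. Then

$$\eta=\tau\rho^2/E\sim\tau Y,\qquad\tau=O(\Delta u),\qquad\Delta Y\sim(D+1)Y\Delta u .$$

Also $Y_k\Delta\psi_k=\Delta(Y\psi)_k-\psi_{k+1}\Delta Y_k$, and $\psi\to0$. Therefore

$$\eta_k=\Big(\frac{D^2}{4(D+1)}+o(1)\Big)\Delta Y_k+\frac D2\Delta(Y\psi)_k .$$

Summation gives $t_k\sim D^2Y_k/(4(D+1))$. Hence $u_k\sim\ln t_k/(D+1)$, and solving for $E_k=e^{-u_k}$ gives (IV.1).

*Step 5: the polynomial.* Let $n=\lfloor D\rfloor$. Since $\zeta$ is an analytic function of $Vx$, the Taylor remainder on a bounded set is

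$$O(\rho\epsilon^{n+1})=O\big(uE^{(n+1-D)/2}\big)\to0 .$$

Since $M\to\infty$, the Taylor polynomial eventually separates the data. Thus $d\le n\le D$. □

**Proof of Theorem IV.2.** Choose $s>d$ with $(d,s]\cap\mathcal D=\emptyset$. We claim that there are $E'\in(0,E_*)$ and $\theta'>0$ such that an epoch starting with $E\le E'$, $\theta\le\theta'$ and $\Psi_s\le0$ ends with $\Psi_s\le0$.

Otherwise there are epochs with $E,\theta\to0$ in which $\Psi_s$ crosses zero upward. Along them $\Psi_s\to0$. Since $s\notin\mathcal D$, this contradicts Lemma A.4.

The weights of Lemma A.5 with $n=d$ satisfy $\Psi_s\to-\infty$ as $h\to0$. So $\{E<E',\Psi_s<0\}$ contains a nonempty bounded open set $\Omega$. For $W_0\in\Omega$ and small $\sup_k\eta_kt_k^2$, Lemma A.3 and induction show that $E_k$ decreases, $\theta_k\le\theta'$ and $\Psi_s(W_k)\le0$ for all $k$. The exponent then satisfies $d\le D\le s$, so $D=d$. □

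**Proof of Theorem IV.3.** Fix any $E_1<\ln2$ and let $E\le E_1$. Then $V$ is bounded. Let $\|\cdot\|$ be the uniform norm on the convex hull $I$ of the inputs. By Rolle's theorem, a nonzero solution of $\prod_{l=0}^n(\partial-z_l)H=0$, with real $z_l$, has at most $n$ real zeros counted with multiplicity.

*Step 1: an upper bound on $f$.* The numerator $F$ has at least $d$ zeros in $I$, so at least $d+1$ of the numbers $v_S$ are distinct. Choose $z_0,\dots,z_d$ among them to maximize $\prod_{i<l}|z_i-z_l|$. Number them so that $\prod_{l\ne i}|z_i-z_l|$ is least at $i=0$, and call this least value $\Pi$. Maximality gives $\prod_{l\ge1}|v_S-z_l|\le\Pi$ for every $S$.

Put $F_0=F$ and $F_l=F_{l-1}'-z_lF_{l-1}$. Then

$$\|F_d\|\le C\rho\Pi,\qquad\|F_d'\|\le C\epsilon\rho\Pi .$$

By Rolle's theorem, $F_l$ has at least $d-l$ zeros in $I$. Integrating from a zero of $F_{l-1}$ gives $\|F_{l-1}\|\le C\|F_l\|$ for $1\le l\le d$. Hence

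$$\|F_l\|\le C\rho\Pi\quad(0\le l\le d),\qquad\|f\|+\|f'\|\le C\rho\Pi.\tag{A.7}$$

*Step 2: a lower bound on the gradient.* For $0\le i\le d$, let $H_i(x)$ be the divided difference of $z\mapsto e^{zx}$ at $z_0,\dots,z_i$. Its coefficients as an exponential sum are $O(\epsilon^{d-i}/\Pi)$. By (III.1),

$$|\Lambda(H_i/Z)|\le C\epsilon^{d-i}|\Lambda(\zeta)|/\Pi.\tag{A.8}$$

The $H_i$ extend continuously to coincident nodes, and always form a basis of the solutions of $\prod_{l=0}^d(\partial-z_l)H=0$. Choose one point in each of the $d$ gaps where the label changes. Some nonzero solution vanishes at these points. These zeros are simple and there are no others, so this solution or its negative separates the data.

Thus the numbers $\Lambda(H_i/Z)$ never all vanish. Compactness in $(\pi,V,z_0,\dots,z_d)$ gives $\max_i|\Lambda(H_i/Z)|\ge c$. By (A.8),

$$\Pi\le C|\Lambda(\zeta)|=C|\nabla_wE|/R.\tag{A.9}$$

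Since $\langle\nabla_Vf,V\rangle=xf'$, (A.7) and (A.9) give

$$\lambda\epsilon^2=\langle\nabla_VE,V\rangle+R\Lambda(xf')\le C\rho|\nabla E| .$$

Also $\widetilde E\le2R\le2\nu E/M\le C\rho|\nabla E|$. So (A.5) holds with $E_*=E_1$, and Theorem IV.1 applies.

*Step 3: the limit.* Take a subsequence of a low-error run with bounded $G$. By Lemma A.2 and Step 3 of the proof of Theorem IV.1, $\beta\to D$, $M\sim u$, and $\alpha$ is bounded. Hence (A.7) and (A.9) give

$$|\Lambda(\zeta)|\asymp\Pi\asymp M/\rho .$$

By the Arzelà–Ascoli theorem, along a further subsequence $\pi$ converges and each $F_l/M$ converges uniformly to some $p_l$. These limits satisfy $p_{l-1}'=p_l$ and $p_d'=0$. So $f/M$ converges in $C^1(I)$ to a polynomial $p$ of degree at most $d$, with $y_jp(X^j)\ge1$.

The limit functional has $\Lambda(p)=\lim(1+\delta)=1$. Since $H_i\to x^i/i!$, (A.8) shows that it annihilates all polynomials of degree below $d$. Therefore

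$$D=\lim\beta=\lim\Lambda(xf')/M=\Lambda(xp')=d .$$

Any feasible polynomial $q$ of degree $d$ has $\Lambda(q)\ge1=\Lambda(p)$. Its leading coefficient is therefore at least that of $p$ in absolute value, and $p\in\mathcal P$.

It follows that for each $K$, only finitely many of the exceptional epochs in the statement have $G\le K$. Late epochs with $G>K$ satisfy $\eta_k\le CK^{-2}\Delta Y_k$, by (A.6). Their total learning rate before epoch $n$ is at most $CK^{-2}t_n$. Let $K\to\infty$. □

**Proof of Theorem IV.4.** Since $d\le D=1$, problem (IV.3) is feasible. Strict convexity determines $a^*$. Both classes have an active constraint, which determines $b^*$.

Expand

$$\zeta(V,x)=e_0+\sum_i(v_i\cdot x)e_i+O(\epsilon^2),\qquad e_0=(2^{-|S|})_S,\quad e_i=(2^{-|S|-1}\mathbf 1_{i\in S})_S .$$

Under probabilities proportional to $4^{-|S|}$, the events $i\in S$ are independent and have probability $1/5$. So the vectors $e_i-e_0/10$ are orthogonal to $e_0$ and to each other, and have length $\kappa=\frac15(5/4)^{N/2}$.

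By (IV.2), $\rho\epsilon\le(1+o(1))u/\gamma$. Thus $f_k=a_k\cdot x+b_k+o(1)$, with $a_k=\sum_i(w\cdot e_i)v_i=O(u)$ and $b_k=w\cdot e_0$. Since $f_k$ takes both signs on the data, $b_k=O(u)=o(\rho)$. The Bessel and Cauchy–Schwarz inequalities now give

$$|a_k|_A\le(\kappa+o(1))\rho\epsilon\le(\kappa/\gamma+o(1))u .$$

By (A.1), every accumulation point $(a,b)$ of the bounded sequence $(a_k,b_k)/u_k$ is feasible. It also satisfies $|a|_A\le\kappa/\gamma$. It remains to show that $\kappa/\gamma\le|a^*|_A$.

Take the critical subsequence from Step 3 of the proof of Theorem IV.1. Pass to limits of $\omega,U,\pi$, and let $\xi$ be the limit of $\Lambda(x)$. Along this subsequence $|\Lambda(\zeta)|=\mu|\alpha|\sim\gamma\epsilon$. Hence $\Lambda(1)\to0$, and projection onto $e_0^\perp$ gives $\kappa|U\xi|\le\gamma$.

The $i$th row of $B$ tends to $\gamma^{-1}(\omega\cdot e_i)\xi$, and $B\to UA$. So every row of $U$ is a multiple of $A^{-1}\xi$. As $|U|_A=1$, this gives $|U\xi|=|\xi|_{A^{-1}}$. Finally,

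$$1\le\lim\Lambda(a^*\cdot x+b^*)=a^*\cdot\xi\le|a^*|_A|\xi|_{A^{-1}}\le|a^*|_A\,\gamma/\kappa .$$

Thus $\gamma=\kappa/|a^*|_A$, and every accumulation point equals $(a^*,b^*)$. □

**Proof of Proposition V.1.** On the grid, $q_2$ and $q_3$ vanish and have nonzero orthogonal gradients. So both separate the data for small $h$. No affine function does, since a normalized limit as $h\to0$ would vanish on the grid. Thus $d=2$. Section II-A gives (H2), and Theorem IV.2 gives $D=2$ on an open set.

Let $V^{(1)},V^{(2)}$ be the columns of $V$. We claim that there are $h_0,C>0$ such that, for $h,|V|<h_0$, every separating network satisfies one of the following:

(a) $|V^{(1)}|\le|V^{(2)}|/2$;

(b) $|V^{(2)}|\le|V^{(1)}|/2$ and $M\le C\rho|V|^3$.

Otherwise take counterexamples with $h,V\to0$ and $C\to\infty$. Scale $F$ so that $\max_{i,l\le3}|\partial_1^i\partial_2^lF(0)|=1$. In each variable, $F$ solves a monic fourth-order linear equation whose other coefficients tend to zero. Hence a subsequence converges, locally uniformly with all derivatives, to a nonzero polynomial $p$. This polynomial vanishes on the grid.

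The function $F$ and all its derivatives span a space of dimension at most four, so the same holds for $p$. Thus $\deg p\le3$. If $\deg p=3$, the top form is a multiple of a cube, since otherwise its first derivatives are independent and the dimension is at least five.

Vanishing on the grid means $p=c\,q_3+l\,q_2$, with $c\in\mathbb R$ and $l$ affine. This has no $x_1^2x_2$ term. So the top form of $p$ is a multiple of $x_1^3$, $x_2^3$ or $x_2^2$.

Let $n_i$ be a unit vector orthogonal to $v_i$. By (III.1),

$$\partial_{n_i}\big(\partial_{n_i}-n_i\cdot v_{3-i}\big)F=0 .$$

Hence $\partial_n^2p=0$ for every accumulation point $n$ of $n_i$. If the top form is a power of $x_2$, this gives $|V^{(1)}|=o(|V^{(2)}|)$, and (a) holds. If it is $x_1^3$, it gives $|V^{(2)}|=o(|V^{(1)}|)$. In that case also $M=O(|\partial_1^3F(0)|)=O(\rho|V|^3)$, and (b) holds. This contradiction proves the claim.

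Fix a small $h$, and choose $E'<E_*$ so that $E\le E'$ implies $|V|<h_0$. By Lemma A.5 applied to $q_3$, the set $\{E<E',\ |V^{(2)}|<|V^{(1)}|\}$ contains a nonempty bounded open set. Start there with small $\sup_k\eta_kt_k^2$. By Lemma A.3 and (A.1), $E_k$ decreases and $|\Delta V|=O(\theta|V|)$. The run therefore cannot pass from (b) to (a).

So $u-\ln2\le M\le C\rho E^{3/2}$ at every epoch, and (IV.2) gives $D\ge3$. □
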